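# Optimal Rates for Split Feasibility Problems Based on the Intersection of Previous Half-spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the reuse of previous half-spaces can accelerate the solution of split feasibility problems in Hilbert spaces. Suppose that the input constraints are given explicitly and that a solution of norm at most $R$ exists. We construct an algorithm that reaches residual $\varepsilon$ in
$$O\Big(1+\inf_{\lambda>0}\Big\{(\lambda R/\varepsilon)^p+\sum_i\log_+(s_i/\lambda)\Big\}\Big)$$
iterations, where the $s_i$ are the approximation numbers (singular values) of the operator. Here $p=1$ if the output sets are accessed by projections, and $p=2$ if they are accessed by subgradients of $1$-Lipschitz level functions. The algorithm needs neither the operator norm nor the $s_i$. We count calls to the operator and to the output sets, not the work in auxiliary convex programs. For every compact operator into an infinite-dimensional space, and one output set, the bound is optimal among deterministic algorithms up to absolute constants. If $s_i=O(i^{-\alpha})$, a version that does not need $R$ converges strongly to the minimum-norm solution, with residual $o(t^{-\alpha-1/p})$ after $t$ iterations.

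**Keywords:** Split feasibility problem; Half-space relaxation; Oracle complexity; Singular values; Strong convergence

**MSC:** 47J25; 65K05; 90C25; 90C60

## 1. Introduction

Let $H,H_1,\dots,H_m$ be real Hilbert spaces and let $F_j:H\to H_j$ be bounded linear operators. Let $C\subseteq H$ be an intersection of closed convex sets $C_i$, and let $Q_j\subseteq H_j$ be non-empty, closed and convex. The multiple-sets split feasibility problem with multiple output sets asks for a point of
$$\Omega:=\{u\in C: F_ju\in Q_j,\ j=1,\dots,m\}. \tag{1.1}$$
We write $Y=H_1\times\dots\times H_m$, $F=(F_1,\dots,F_m):H\to Y$ and $Q=Q_1\times\dots\times Q_m$.

The case $m=1$ goes back to Censor and Elfving [4], and several output sets were considered by Reich et al. [18]. The standard method is Byrne's CQ algorithm [3],
$$u_{t+1}=P_C\big(u_t-\gamma F^*(I-P_Q)Fu_t\big). \tag{1.2}$$
Yang [22] replaced the sets in (1.2) by half-spaces obtained from subgradients. Yu and Wang [23] proposed to intersect each half-space with its predecessor. Taddele and Sriwongsa [19] extended this idea to (1.1), with stepsizes independent of $\|F\|$ and strong convergence to the minimum-norm solution. They report acceleration in experiments, but prove no rate. Related uses of previous half-spaces appear in [7, 16].

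The standard rates depend on $F$ only through its norm. If a solution of norm at most $R$ exists, the residual after $t$ steps is $O(\|F\|R/\sqrt t)$ for (1.2) and for subgradient methods, and $O(\|F\|R/t)$ for the accelerated form of (1.2) [1, 15]. In inverse problems, however, $F$ is usually compact. For a linear equation whose singular values decay like $i^{-\alpha}$, the conjugate gradient method has residual $O(t^{-\alpha-1})$ [10]. This suggests the following question.

**Question 1.1.** How fast can (1.1) be solved, for a given operator $F$, when all previous half-spaces may be used? Can this speed be reached without information on $F$, and together with strong convergence to the minimum-norm solution?

We regard $C$ as explicitly known, and $F$, $F^*$ and $Q$ as black boxes. An input set that is itself a black box can be treated as an output set with $F_j=I$. We consider two kinds of access to $Q$.

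- **Projections ($p=1$).** An oracle returns $P_Qy$. The residual is $r_1(u)=\operatorname{dist}(Fu,Q)$.
- **Half-space relaxations ($p=2$).** Here $Q_j=\{q_j\le0\}$, with $q_j$ convex and $1$-Lipschitz. Put $q(y)=\max_jq_j(y_j)$. An oracle returns $q(y)$ and some $\eta\in\partial q(y)$. The residual is $r_2(u)=\max\{q(Fu),0\}$.

Let $s_i=s_i(F)=\inf\{\|F-X\|:\operatorname{rank}X<i\}$. For compact $F$ these are the singular values. With $\log_+=\max\{\log,0\}$, define
$$E(\lambda)=\sum_{i\ge1}\log_+\frac{s_i}{\lambda}\in[0,\infty],\qquad N_p(\kappa)=\inf_{\lambda>0}\big\{(\lambda\kappa)^p+E(\lambda)\big\}. \tag{1.3}$$
Our answer to Question 1.1 has three parts.

1. If a solution of norm at most $R$ exists, Algorithm 1 reaches residual $\varepsilon$ in $O(1+N_p(R/\varepsilon))$ iterations, without knowing $\|F\|$ or the $s_i$ (Theorem 3.2).
2. If $\Omega\neq\emptyset$, Algorithm 2 needs no bound $R$ and converges strongly to $P_\Omega0$. It loses at most two logarithmic factors. If $s_i=O(i^{-\alpha})$, its residual is $o(t^{-\alpha-1/p})$ (Theorem 3.3).
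3. For one output set, no deterministic algorithm improves on $N_p(R/\varepsilon)$ by more than absolute constants, even if it knows $F$ completely (Theorem 4.1). For $p=2$ this holds for every $F$. For $p=1$ it holds if $Y$ is infinite-dimensional and $F$ is compact, or if $\ker F^*$ is infinite-dimensional.

Thus, for polynomially decaying singular values, the conjugate gradient rate extends from linear equations to arbitrary convex constraints. It also extends to smooth convex minimization (Corollary 3.4).

The closest results known to us are the following. Complexity bounds in terms of the dimension and the norm are classical [15]; see also [24]. Spectral bounds for quadratic problems, and for some problems with higher-order smoothness, are given in [8, 13]. Gladin et al. [9] run an accelerated method inside a low-dimensional cutting-plane method. That approach multiplies the two costs, whereas (1.3) adds them. Accelerated methods have been combined with cuts or geometric centers in [2, 12, 14].

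Our center is a regularized form of the inscribed ellipsoid of Tarasov, Khachiyan and Erlikh [20]. Gaussian divergences and determinant estimates of a similar kind are used in online classification [5, 6]. The lower bound builds on the resisting oracles of [15] and on the use of hidden orthogonal directions against proximal oracles [21].

Sect. 2 contains the preliminary lemmas. Sect. 3 presents the algorithms and their analysis. Sect. 4 proves the lower bound, and Sect. 5 gives examples.

## 2. Preliminaries

We write $\mathbb B(a,R)$ for the closed ball, and $\|u\|_A^2=\langle u,Au\rangle$ for a positive operator $A$.

**Lemma 2.1.** (see [17])

1. If $\|X\|,\|Z\|\le1$, then $s_i(XFZ)\le s_i(F)$.
2. If $s_d>0$, there are orthonormal $u_1,\dots,u_d\in H$ such that the $Fu_i$ are pairwise orthogonal and $\|Fu_i\|\ge s_i/2$.

Part (2) follows from the spectral theorem for $F^*F$.

Let $X$ be obtained by composing $F$ with orthogonal projections, and suppose $\operatorname{rank}X\le k$. Since $1+s^2/\tau^2\le\frac{17}{16}\max\{1,(4s/\tau)^2\}$, part (1) gives
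$$\log\det(I+\tau^{-2}X^*X)\le \frac k{16}+2E(\tau/4)\qquad(\tau>0). \tag{2.1}$$

The function $f(u)=\frac12\operatorname{dist}(Fu,Q)^2$ is convex, and $\nabla f=F^*(I-P_Q)F$. Since $f(x+h)\le\frac12\|F(x+h)-P_QFx\|^2$, it satisfies
$$f(x+h)\le f(x)+\langle\nabla f(x),h\rangle+\tfrac12\|Fh\|^2. \tag{2.2}$$

**Definition 2.2.** Fix $a\in H$ and $\sigma>0$. Let $P$ be a finite intersection of half-spaces $\{u:\langle g,u\rangle\le b\}$, with non-empty interior. A pair $(z,\Sigma)$ is *feasible for $P$* if $z\in H$, the operator $\Sigma$ is positive definite, $\Sigma-I$ has finite rank, and
$$\langle g,z\rangle+\sigma\|g\|_\Sigma\le b$$
for each of these half-spaces. Let $J(P)$ be the minimum over feasible pairs of
$$J(z,\Sigma)=\sigma^{-2}\|z-a\|^2+\operatorname{tr}(\Sigma-I)-\log\det\Sigma\ \ge0.$$
The point $z$ of a minimizing pair is the *center* of $P$.

The minimum exists. Indeed, let $V$ be the span of the normals. Replacing $(z,\Sigma)$ by $(a+P_V(z-a),\,P_V\Sigma P_V+P_{V^\perp})$ preserves feasibility. By Fischer's determinant inequality it does not increase $J$. On $V$, the problem is a feasible, coercive, finite-dimensional convex program in $(z,\Sigma^{1/2})$. The center is an interior point of $P$.

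**Lemma 2.3.** *Let $z$ be the center of $P$, let $G\ne0$, and put $P'=P\cap\{u:\langle G,u-z\rangle\le0\}$. Then $J(P')\ge J(P)+1/6$.*

*Proof.* We may take $a=0$ and $\sigma=1$. Let $(z,\Sigma)$ be optimal for $P$, and let $(z',\Sigma')$ be optimal for $P'$. We work in a finite-dimensional subspace containing $z$, $z'$, all the normals, and the ranges of $\Sigma-I$ and $\Sigma'-I$.

Put $A=\Sigma^{1/2}$, and write $\Sigma'=AS^2A$ with $S$ positive definite. Let $w=A^{-1}(z-z')$. The new constraint gives
$$\|SAG\|\le\langle G,z-z'\rangle=\langle SAG,S^{-1}w\rangle,$$
so $\|S^{-1}w\|\ge1$. Define
$$\bar z=\frac{z+z'}2,\qquad \Sigma_1=A\Big(\frac{I+S}2\Big)^2A,\qquad \Sigma_2=A\Big(S+\frac{ww^T}4\Big)A .$$

Consider a constraint $(g,b)$ of $P$. Its slacks $\beta=b-\langle g,z\rangle$ and $\beta'=b-\langle g,z'\rangle$ satisfy $\beta\ge\|Ag\|$ and $\beta'\ge\|SAg\|$. Hence
$$\Big(\frac{\beta+\beta'}2\Big)^2\ge\|g\|_{\Sigma_1}^2,\qquad \Big(\frac{\beta+\beta'}2\Big)^2=\beta\beta'+\frac{\langle g,z-z'\rangle^2}4\ge\|g\|_{\Sigma_2}^2 .$$
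Therefore $(\bar z,\bar\Sigma)$ is feasible for $P$, where
$$\bar\Sigma=\frac{\Sigma_1+\Sigma_2}2=A\Big(S+\frac{(I-S)^2+ww^T}8\Big)A .$$

Both $S$ and $((I+S)/2)^2$ are bounded above by $(I+S^2)/2$. Together with the parallelogram law, this gives
$$\|\bar z\|^2+\operatorname{tr}\bar\Sigma\le\tfrac12\big(\|z\|^2+\operatorname{tr}\Sigma+\|z'\|^2+\operatorname{tr}\Sigma'\big).$$

Let $s$ be the least eigenvalue of $S$. Then $\langle w,S^{-1}w\rangle\ge s\|S^{-1}w\|^2\ge s$. Using $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$, we obtain
$$\frac{\det\bar\Sigma}{\sqrt{\det\Sigma\det\Sigma'}}\ge1+\frac18\Big(\frac{(1-s)^2}s+s\Big)\ge1+\frac{2\sqrt2-2}8>1.1 .$$
Thus $J(P)\le J(\bar z,\bar\Sigma)\le\frac12(J(P)+J(P'))-\log1.1$. Since $2\log1.1>1/6$, the claim follows. ∎

**Lemma 2.4.** *Let $\tau>0$ and $B=\tau^2I+F^*F$. Starting from $P=H$, make $k$ cuts as in Lemma 2.3, with centers $z_i$ and normals $G_i\ne0$. Suppose that some $u^*\in H$ satisfies*
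$$\langle G_i,z_i-u^*\rangle\ge\sigma\tau\|G_i\|_{B^{-1}}\qquad(i=1,\dots,k). \tag{2.3}$$
*Then $k\le\frac{48}5\big(\sigma^{-2}\|u^*-a\|^2+2E(\tau/4)\big)$.*

*Proof.* Let $V=\operatorname{span}\{G_i\}$, and let $T$ be the compression of $\tau^{-2}B$ to $V$. Let $\Sigma$ equal $T^{-1}$ on $V$ and $I$ on $V^\perp$. For $G\in V$,
$$\|G\|_\Sigma^2=\max_{v\in V}\big\{2\langle G,v\rangle-\tau^{-2}\|v\|_B^2\big\}\le\tau^2\|G\|_{B^{-1}}^2 .$$
By (2.3), the pair $(u^*,\Sigma)$ is feasible for the final polyhedron. Since $\Sigma\preceq I$, Lemma 2.3 and (2.1) give
$$\frac k6\le J(u^*,\Sigma)\le\sigma^{-2}\|u^*-a\|^2+\frac k{16}+2E(\tau/4).\qquad∎$$

## 3. The Algorithm and its convergence analysis

The algorithm keeps two families of half-spaces. The first cuts down a set $K\supseteq\Omega$. The second defines a polyhedron $P$, whose center determines the next trial point.

The algorithm also builds a finite-dimensional subspace $W\subseteq Y$ and uses the operator
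$$B_W=\tau^2I+F^*P_WF\ \preceq\ B=\tau^2I+F^*F .$$
This operator is known once $F^*$ has been applied to an orthonormal basis of $W$.

---

**Algorithm 1: Search in a ball**

**Step 0.** Take $a\in H$, $R>0$, $\varepsilon>0$, and a closed convex set $K$ with $\Omega\subseteq K\subseteq C$. If $K\cap\mathbb B(a,R)=\emptyset$, report *empty*. Otherwise put $D=C\cap\mathbb B(a,R)$ and $n=1$.

**Step 1.** Start a *run*. Choose $y\in D$ and set
$$\sigma=\frac R{\sqrt n},\qquad\tau=\frac{n^{1/p}\varepsilon}{5R},\qquad P=H,\qquad W=\{0\},\qquad k=1 .$$

**Step 2.** Compute the center $z$ of $P$.

- If $p=1$, put $\theta_k=\frac3{k+2}$ and $x=(1-\theta_k)y+\theta_kz$. Compute $c=f(x)$, $g=\nabla f(x)$ and
$$x^+=\operatorname*{argmin}_{u\in D}\big\{\langle g,u-x\rangle+\|u-x\|_{B_W}^2\big\},\qquad h=x^+-x .$$
- If $p=2$, put $x=\operatorname{argmin}_{u\in D}\|u-z\|_{B_W}$ and $h=x-z$. Compute $c=q(Fx)$ and $g=F^*\eta$, where $\eta\in\partial q(Fx)$. If $c\le\varepsilon$, return $x$.

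Replace $K$ by $K\cap\{u:c+\langle g,u-x\rangle\le0\}$. If $K\cap\mathbb B(a,R)=\emptyset$, report *empty*.

**Step 3.** Perform the first applicable update.

- *Metric update.* If $\|Fh\|^2>2\|h\|_{B_W}^2$, replace $W$ by $W+\mathbb R\,Fh$.
- *Descent update.* If $p=1$ and
$$c+\langle g,h\rangle+\tfrac12\|Fh\|^2\le\varphi_k:=\frac{9\tau^2R^2}{(k+1)(k+2)},$$
set $y=x^+$ and increase $k$ by one. If now $k=n+1$, return $y$.
- *Cut.* Replace $P$ by $P\cap\{u:\langle G,u-z\rangle\le0\}$. Here $G=g$ if $p=2$ and $\|h\|_{B_W}<\sigma\tau$, and $G=-2B_Wh$ in all other cases.

**Step 4.** If the current run has completed $35n$ iterations, double $n$ and go to Step 1. Otherwise go to Step 2.

---

**Remark 3.1.** An iteration is one pass through Steps 2 and 3. It uses one call to the oracle of $Q$ and at most two applications each of $F$ and $F^*$. The other computations are convex problems involving only $C$ and stored vectors, and their cost is not counted. When $C=K=H$ initially, they reduce to finite-dimensional convex programs whose size is polynomial in the number of iterations.

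**Theorem 3.2.** *Algorithm 1 stops after at most*
$$140\,\big(1+20^pN_p(R/\varepsilon)\big)$$
*iterations. If it reports "empty", then $\Omega\cap\mathbb B(a,R)=\emptyset$. Otherwise it returns a point $u\in C\cap\mathbb B(a,R)$ with $r_p(u)\le\varepsilon$.*

*Proof.* By convexity, every half-space added to $K$ contains $\Omega$. So the report *empty* is correct. For $p=2$, the returned point has the stated properties by construction. For $p=1$, (2.2) shows that $f(y)\le\varphi_k$ after the $k$-th descent update of a run. Since $\varphi_n\le9\varepsilon^2/25$, the returned point satisfies $f(y)\le\varepsilon^2/2$.

We now count the updates in one run. Consider any moment at which Step 3 is performed, and choose $u^*\in K\cap\mathbb B(a,R)$. Then $u^*\in D$, and
$$c+\langle g,u^*-x\rangle\le0 \tag{3.1}$$
holds for this iteration and all earlier ones.

First, we bound the number of metric updates. At such an update, the vector $\xi=(I-P_W)Fh$ satisfies
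$$\|\xi\|^2=\|Fh\|^2-\|P_WFh\|^2>\|h\|_{B_W}^2 .$$
Put $e=\xi/\|\xi\|$. The update adds $F^*e\otimes F^*e$ to $B_W$. It therefore multiplies $\det(\tau^{-2}B_W)$ by
$$1+\|F^*e\|_{B_W^{-1}}^2\ge1+\frac{\langle F^*e,h\rangle^2}{\|h\|_{B_W}^2}=1+\frac{\|\xi\|^2}{\|h\|_{B_W}^2}>2 .$$
After $l$ metric updates, (2.1) gives $l\log2\le l/16+2E(\tau/4)$. Hence
$$l\le4E(\tau/4). \tag{3.2}$$

Next, we show that every cut has $G\ne0$ and satisfies (2.3). At a cut, we have $\|Fh\|^2\le2\|h\|_{B_W}^2$. Also $\|G\|_{B_W^{-1}}\ge\|G\|_{B^{-1}}$.

*The case $p=1$.* The optimality condition for $x^+$ is $\langle g-G,u-x^+\rangle\ge0$ for all $u\in D$. Since $\langle G,h\rangle=-2\|h\|_{B_W}^2$ and the descent test has failed,
$$\varphi_k<c+\langle g,h\rangle+\|h\|_{B_W}^2\le c+\langle g,u-x\rangle+\langle G,x-u\rangle-\|h\|_{B_W}^2 . \tag{3.3}$$
Take $u=(1-\theta_k)y+\theta_ku^*\in D$, so that $x-u=\theta_k(z-u^*)$. By convexity and (3.1),
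$$c+\langle g,u-x\rangle\le(1-\theta_k)f(y)\le\frac{k-1}k\,\varphi_k .$$
The last inequality follows from $f(y)\le\varphi_{k-1}$ if $k\ge2$, and from $\theta_1=1$ if $k=1$. Since $\|G\|_{B_W^{-1}}=2\|h\|_{B_W}$, inequality (3.3) yields
$$\theta_k\langle G,z-u^*\rangle>\frac{\varphi_k}k+\frac14\|G\|_{B_W^{-1}}^2\ge\sqrt{\frac{\varphi_k}k}\;\|G\|_{B_W^{-1}} .$$
In particular, $G\ne0$. Moreover,
$$\frac1{\theta_k}\sqrt{\frac{\varphi_k}k}=\tau R\sqrt{\frac{k+2}{k(k+1)}}\ge\frac{\tau R}{\sqrt n}=\sigma\tau ,$$
which proves (2.3).

*The case $p=2$.* Here $\sigma\tau=\varepsilon/5$. Suppose first that $\|h\|_{B_W}\ge\sigma\tau$. Then $G\ne0$, and the projection property of $x$ gives
$$\langle G,z-u^*\rangle\ge2\|h\|_{B_W}^2=\|h\|_{B_W}\|G\|_{B_W^{-1}}\ge\sigma\tau\|G\|_{B^{-1}} .$$
Otherwise $G=F^*\eta$. Since $FB^{-1}F^*\preceq I$, we have $\|G\|_{B^{-1}}\le\|\eta\|\le1$. By (3.1),
$$\langle G,z-u^*\rangle\ge c-\|Fh\|>\varepsilon-\frac{\sqrt2\,\varepsilon}5>\sigma\tau\ge\sigma\tau\|G\|_{B^{-1}} .$$
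Again $G\ne0$, and (2.3) holds.

Finally, suppose that $E(\tau/4)\le n$. Since $\sigma^{-2}\|u^*-a\|^2\le n$, Lemma 2.4 allows at most $29n$ cuts. By (3.2) there are at most $4n$ metric updates, and there are at most $n$ descent updates. So the algorithm stops during this run.

For any $\lambda>0$, the condition $E(\tau/4)\le n$ holds as soon as
$$n\ge\max\big\{(20\lambda R/\varepsilon)^p,\ E(\lambda)\big\}.$$
The last value of $n$ is therefore at most $2\max\{1,(20\lambda R/\varepsilon)^p,E(\lambda)\}$. All runs together take at most $70n$ iterations. Taking the infimum over $\lambda$ completes the proof. ∎

We record the size of $N_p$ under polynomial decay. Suppose $s_i\le Si^{-\alpha}$ for all $i$, with $S>0$ and $\alpha\ge0$. Put
$$\beta=\frac1{\alpha+1/p},\qquad \nu=(S\kappa)^\beta,\qquad\lambda=S\nu^{-\alpha}.$$
Then $(\lambda\kappa)^p=\nu$ and $E(\lambda)\le\alpha\sum_{i\le\nu}\log(\nu/i)\le\alpha\nu$. Hence
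$$N_p(\kappa)\le(1+\alpha)(S\kappa)^\beta . \tag{3.4}$$

The next algorithm removes the parameter $R$. It projects the origin onto the intersection of $C$ with all the half-spaces added to $K$ so far.

---

**Algorithm 2: Approximation of the minimum-norm solution**

**Step 0.** Set $K=C$ and $j=0$.

**Step 1.** Put $a_j=P_K0$ and $\varepsilon_j=2^{-j}$. Call Algorithm 1 with $a=a_j$, $\varepsilon=\varepsilon_j$ and $R=\varepsilon_j,2\varepsilon_j,4\varepsilon_j,\dots$, until it returns a point $u_j$. The updated set $K$ is kept between calls.

**Step 2.** Increase $j$ by one and go to Step 1.

---

**Theorem 3.3.** *Assume that $\Omega\neq\emptyset$, and let $u^\dagger=P_\Omega0$. Then $u_j\in C$, $r_p(u_j)\le2^{-j}$, and $u_j\to u^\dagger$ strongly. The number of iterations needed to produce $u_0,\dots,u_j$ is*
$$O\big((j+1)(1+\log\kappa_j)(1+N_p(\kappa_j))\big),\qquad\kappa_j=\max\{1,2^{j+1}\|u^\dagger\|\}.$$
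*If $s_i=O(i^{-\alpha})$ with $\alpha\ge0$, then the latest output after $t$ iterations has residual $o(t^{-\alpha-1/p})$.*

*Proof.* Since $u^\dagger\in K$, we have $\|a_j\|\le\|u^\dagger\|$ and $\|a_j-u^\dagger\|\le\|u^\dagger\|$. By Theorem 3.2, stage $j$ ends with a radius $R_j\le\max\{\varepsilon_j,2\|u^\dagger\|\}$. The returned point lies in $C$ and satisfies $r_p(u_j)\le\varepsilon_j$ and $\|u_j-a_j\|\le R_j$. Summing the costs of the calls gives the general iteration bound.

The sets $K$ decrease, so
$$\|a_i-a_j\|^2\le\|a_i\|^2-\|a_j\|^2\qquad(i>j).$$
Hence $a_j$ converges strongly to a point $\bar a$ with $\|\bar a\|\le\|u^\dagger\|$.

If $R_j>\varepsilon_j$, the call with radius $R_j/2$ reported *empty*, and so $\|a_{j+1}-a_j\|>R_j/2$. Thus $R_j\to0$ and $u_j\to\bar a$. By continuity of $r_p$, we have $\bar a\in\Omega$. Hence $\bar a=u^\dagger$.

Under polynomial decay, (3.4) shows that stage $j$ costs
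$$O\big(1+j+(2^jR_j)^\beta\big)=o(2^{j\beta}).$$
The stages up to $j+1$ therefore also cost $o(2^{j\beta})$. If $u_j$ is the latest output at time $t$, then $t=o(2^{j\beta})$. This means $2^{-j}=o(t^{-1/\beta})$. ∎

### 3.1. Corollaries

For $p=1$, the proof of Theorem 3.2 used only the convexity of $f$ and inequality (2.2), with $\Omega=\{u\in C:f(u)\le0\}$. It therefore applies to general smooth convex minimization. This includes inconsistent split feasibility problems, such as constrained least squares.

**Corollary 3.4.** *Let $f:H\to\mathbb R$ be convex and differentiable. Suppose that (2.2) holds for an operator with $s_i(F)\le Si^{-\alpha}$, where $\alpha\ge0$. Let $D=C\cap\mathbb B(0,R)$ be non-empty. Then a point $u\in D$ with $f(u)-\min_Df\le\varepsilon$ can be found with*
$$O_\alpha\Big(1+(S^2R^2/\varepsilon)^{1/(2\alpha+2)}\Big)$$
*evaluations of $f$, $\nabla f$, $F$ and $F^*$. Neither $S$, $\alpha$ nor $\min_Df$ needs to be known.*

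*Proof.* Linearize $f$ at a point of $D$. Let $u$ minimize this linearization over $D$, with minimum value $l$, and put $\Delta=f(u)-l$. By (2.2), $\Delta\le2S^2R^2$. We maintain the inequalities
$$l\le\min_Df\le f(u)\le l+\Delta .$$
While $\Delta>\varepsilon$, apply Algorithm 1 to $f-l-\Delta/3$, with $a=0$, $K=C$ and accuracy parameter $\sqrt{2\Delta/3}$. If it reports *empty*, increase $l$ by $\Delta/3$. Otherwise replace $u$ by the returned point. In both cases the inequalities hold with $2\Delta/3$ in place of $\Delta$.

By (3.4), such a round costs $O_\alpha\big((S^2R^2/\Delta)^{1/(2\alpha+2)}\big)$. These costs form a geometric series. ∎

For a Hilbert–Schmidt operator we have $s_i\le\|F\|_{HS}/\sqrt i$. Corollary 3.4 then gives the error $O(\|F\|_{HS}^2R^2/t^3)$ after $t$ evaluations, in any dimension.

## 4. Optimality of the bound

**Theorem 4.1.** *Let $m=1$, $C=H$, $p\in\{1,2\}$ and $R,\varepsilon>0$. If $p=1$, assume that $Y$ is infinite-dimensional, and that either $F$ is compact or $\ker F^*$ is infinite-dimensional.*

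*Consider a deterministic algorithm that knows $F$, $R$ and $\varepsilon$, and may call the oracle at arbitrary points of $Y$. Suppose that it returns $u\in\mathbb B(0,R)$ with $r_p(u)\le\varepsilon$ whenever $\Omega\cap\mathbb B(0,R)\ne\emptyset$. Then, on some such instance, it makes at least*
$$\lfloor N_p(R/\varepsilon)/1100\rfloor$$
*oracle calls.*

*Proof.* Let $n$ denote this integer. Suppose that $n\ge1$ and that $n-1$ calls always suffice. Set
$$\Lambda=\begin{cases}192,&p=1,\\32,&p=2,\end{cases}\qquad\lambda=\frac{\Lambda n^{1/p}\varepsilon}R,\qquad L=\frac{\lambda R}{32\sqrt n}.$$
Since $1100n\le N_p(R/\varepsilon)\le\Lambda^pn+E(\lambda)$, we have $E(\lambda)\ge3n$.

Let $d$ be the smaller of $n$ and the number of $s_i$ exceeding $\lambda$. Take $u_1,\dots,u_d$ from Lemma 2.1. Put $b_i=Fu_i/\|Fu_i\|$ and $y_i=\langle y,b_i\rangle$. Every $y\in\operatorname{span}\{b_i\}$ with
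$$|y_i|\le h_i^0:=\frac{s_iR}{2\sqrt d}\qquad(i=1,\dots,d)$$
belongs to $F(\mathbb B(0,R))$. Furthermore,
$$\sum_{i\le d}\log_8\frac{h_i^0}{2L}\ \ge\ d+\sum_{i\le d}\log_8\frac{s_i}\lambda\ \ge\ n. \tag{4.1}$$
The last inequality is clear if $d=n$. If $d<n$, the last sum equals $E(\lambda)/\log8\ge n$.

*First, we describe a bisection process.* Coordinate $i$ carries an interval $[c_i-h_i,c_i+h_i]$ and a slope $\gamma_i$. Initially $c_i=0$, $h_i=h_i^0$ and $\gamma_i=1$. At time $t$, let $\mathcal L_t$ consist of the previously chosen functions $\ell_1,\dots,\ell_{t-1}$ and the $2d$ candidates
$$y\mapsto\gamma_i\big(\pm(y_i-c_i)+h_i/2\big).$$
One function $\ell_t\in\mathcal L_t$ is chosen. If it is a candidate, with index $i$ and sign $\pm$, replace $(c_i,h_i,\gamma_i)$ by $(c_i\mp3h_i/4,\ h_i/4,\ \gamma_i/2)$. Put $\Psi_t=\max_{\ell\in\mathcal L_t}\ell$. For any sequence of choices, the following hold.

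(a) $\Psi_{t+1}\le\Psi_t$. Indeed, the two new candidates are at most $\frac{\gamma_i}2(|y_i-c_i|+\frac78h_i)$ in terms of the old data. This is at most the maximum of the two old candidates.

(b) $\Psi_t>L$ everywhere for $t\le n$. Indeed, $\Psi_t\ge\max_i\gamma_ih_i/2$, and each choice divides at most one of these numbers by $8$. By (4.1), at least $n$ choices are needed to make all of them at most $L$.

(c) Some $y^*\in F(\mathbb B(0,R))\cap\operatorname{span}\{b_i\}$ satisfies $\ell_t(y^*)\le0$ for all $t\le n$. Indeed, the intervals are nested, and each chosen candidate is non-positive on its new interval.

Below we answer successive queries $v_1,\dots,v_n$ so that all answers agree with one admissible instance. The algorithm therefore stops after at most $n-1$ calls and returns some $u\in\mathbb B(0,R)$. Adding dummy queries if necessary, we may take $v_n=Fu$.

*The case $p=2$.* Choose $\ell_t\in\mathcal L_t$ maximal at $v_t$, preferring the earliest previously chosen function in a tie. Answer with its value and gradient. Put $q=\max_{t\le n}\ell_t$. This function is convex and $1$-Lipschitz. By (a), $q(v_t)=\ell_t(v_t)$, so all the answers are valid. The instance is admissible by (c). By (b), $r_2(u)=\Psi_n(v_n)>L=\varepsilon$, a contradiction.

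*The case $p=1$.* By assumption, there is an infinite-dimensional closed subspace $Z\subseteq Y$, orthogonal to all $b_i$, with $\|F^*P_Z\|\le\varepsilon/R$.

At time $t$, choose a unit vector $e_t\in Z$ orthogonal to $e_1,\dots,e_{t-1}$ and to $v_1,\dots,v_t$. Write $w_s(y)=\langle y,e_s\rangle$. Start with $Q^0=Y$. For $\ell\in\mathcal L_t$, define
$$\chi_\ell(y)=\ell(y)-w_t(y)-3\sum_{s<t}w_s(y),\qquad Q^t_\ell=Q^{t-1}\cap\{\chi_\ell\le0\}.$$
These polyhedra are non-empty, because $Q^{t-1}$ is invariant under translations along $e_t$. Choose $\ell_t$ to maximize $\operatorname{dist}(v_t,Q^t_\ell)$. Put $Q^t=Q^t_{\ell_t}$, and answer with $\pi_t=P_{Q^t}v_t$. We claim that
$$\Psi_t(\pi_t)\le3\sum_{s\le t}w_s(\pi_t). \tag{4.2}$$

Let $\mu\ge0$ be a Lagrange multiplier for the new constraint in this projection. Then $\mu\chi_{\ell_t}(\pi_t)=0$, and $\pi_t$ minimizes $\frac12\|y-v_t\|^2+\mu\chi_{\ell_t}(y)$ over $Q^{t-1}$. Minimizing along $e_t$ shows that $w_t(\pi_t)=\mu$.

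Fix $\ell\in\mathcal L_t$, let $\pi'$ be the projection of $v_t$ onto $Q^t_\ell$, and put $\rho=\|\pi'-\pi_t\|$. By the choice of $\ell_t$, we have $\|\pi'-v_t\|\le\|\pi_t-v_t\|$. Strong convexity of the Lagrangian therefore gives
$$\tfrac12\rho^2\le\mu\chi_{\ell_t}(\pi')\le\mu(\ell_t-\ell)(\pi')\le\mu\big((\ell_t-\ell)(\pi_t)+2\rho\big).$$
If $\mu=0$, then $\pi'=\pi_t$ and $\chi_\ell(\pi_t)\le0$. If $\mu>0$, then
$$\chi_\ell(\pi_t)=(\ell-\ell_t)(\pi_t)\le2\rho-\frac{\rho^2}{2\mu}\le2\mu .$$
In both cases $\chi_\ell(\pi_t)\le2w_t(\pi_t)$. This proves (4.2).

The point $\pi_t$ lies in $v_t+\operatorname{span}\{b_1,\dots,b_d,e_1,\dots,e_t\}$, so $w_s(\pi_t)=0$ for $s>t$. By (a) and (4.2), it satisfies all later constraints. Hence, for $Q=Q^n$, we have $\pi_t\in Q\subseteq Q^t$, and so $P_Qv_t=\pi_t$. The instance is admissible, because the point in (c) belongs to $Q$.

Finally, let $w=(w_1,\dots,w_n)$. Here $L=6\sqrt n\,\varepsilon$, so (b) and (4.2) give $\|w(\pi_n)\|>2\varepsilon$. On the other hand, $\|w(v_n)\|\le\|P_ZFu\|\le\varepsilon$. Thus $r_1(u)=\|v_n-\pi_n\|>\varepsilon$, a contradiction. ∎

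## 5. Examples

In these examples the assumptions of Theorem 4.1 are in force. "Optimal" refers to the worst case over $Q$ for deterministic algorithms.

**Example 5.1.** Suppose that $s_i\asymp i^{-\alpha}$ with $\alpha>0$, and put $\nu=\kappa^\beta$. For a small constant $c>0$, either $\lambda\ge c\nu^{-\alpha}$ and $(\lambda\kappa)^p\ge c^p\nu$, or $\lambda<c\nu^{-\alpha}$ and $E(\lambda)\ge\lfloor\nu\rfloor$. Together with (3.4), this gives $N_p(\kappa)\asymp\kappa^\beta$ as $\kappa\to\infty$. The optimal residual after $t$ iterations is therefore of order
$$Rt^{-\alpha-1}\ \text{ with projections},\qquad Rt^{-\alpha-1/2}\ \text{ with half-space relaxations}.$$
For the integration operator on $L_2([0,1])$, where $\alpha=1$, these rates are $t^{-2}$ and $t^{-3/2}$. The standard bounds in terms of $\|F\|$ give only $t^{-1}$ and $t^{-1/2}$. For the planar Radon transform, where $\alpha=1/4$ in the usual weighted spaces [11], the optimal rates are $t^{-5/4}$ and $t^{-3/4}$.

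**Example 5.2.** Suppose that $s_i=e^{-i}$. Then $E(\lambda)\asymp\log^2(1/\lambda)$ for small $\lambda$. Taking $\lambda=1/\kappa$, and separating the cases $\lambda\ge\kappa^{-1/2}$ and $\lambda<\kappa^{-1/2}$, gives $N_p(\kappa)\asymp\log^2\kappa$. For both oracles, the optimal residual is $R\exp(-\Theta(\sqrt t))$.

**Example 5.3.** Suppose that $s_i=\|F\|>0$ for all $i$. Then $N_p(\kappa)=(\|F\|\kappa)^p$. For such an operator, no deterministic use of previous half-spaces improves the order of the standard bounds $\|F\|R/t$ and $\|F\|R/\sqrt t$.
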